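\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\eps}{\varepsilon}

\title{Limiting Maps near a Fixed-Point Manifold:\\
A Short Proof of Convergence and Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
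Near a normally stable manifold of fixed points, the iterates of a
$C^{r,\alpha}$ map converge R-linearly, and their limit is a $C^r$ function
of the initial point. Zheng and Chen prove this for $r\in\{1,2\}$ and base
their theory of polynomial acceleration on it. We give a short elementary
proof, valid for every $r\geq1$, with the same rates and the same formula for
the derivative of the limit. In a suitable chart, the $C^r$ norm of the $k$th
iterate plus a geometric term is nonincreasing in $k$, and its decrease
controls the $C^r$ distance to the next iterate. One telescoping sum
therefore handles all derivatives. The theorems on stable polynomial
acceleration and on Chebyshev-accelerated alternating projections then follow
by linear algebra.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F$ be a map that fixes every point of an embedded submanifold $\M$ of a
Euclidean space $\E$. Its iteration and its limiting map are
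\[
 y_{k+1}=F(y_k),\qquad \Psi_F(y):=\lim_{k\to\infty}F^k(y).
\]
A basic example is the method of alternating projections (AP), where $F$ is
the composition of the metric projections onto two manifolds and $\M$ is
their intersection. Convergence of the iterates solves a feasibility problem.
Smoothness of $\Psi_F$ gives more, since it makes
$(x,\eta)\mapsto\Psi_F(x+\eta)$ a retraction on $\M$.

Differentiability of limiting maps was studied by Falconer \cite{Falconer}.
As Boumal et al.\ \cite[Section~1.4]{BCR} point out, his theorem rests on the
invariant-manifold theory of Hirsch, Pugh, and Shub \cite{HPS}. Recent proofs
estimate the derivatives of the iterates directly. Chen et al.\ \cite{CHH}
treat AP-type maps, and Zheng and Chen \cite[Appendix~B]{ZCNewton} treat a
regularized Newton method. The closest work is \cite{ZC}. Its main theorem
\cite[Theorem~3.1]{ZC} covers every $C^{r,\alpha}$ map, $r\in\{1,2\}$, whose
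derivative has spectral radius below one in the directions normal to $\M$.
The proof \cite[Appendix~A]{ZC} replaces $F$ by a contracting power $F^N$ in
tubular coordinates, analyzes one coupled system of recurrences for first
derivatives and another for second derivatives, and then returns from $F^N$
to $F$.

We keep the principle of \cite{CHH,ZC} that normal decay makes the tangential
increments summable, but we apply it to the iterates as points of a Banach
space of $C^r$ maps. With a suitable chart and norm, the coordinate
representation $G$ of $F$ satisfies
\begin{equation}\label{eq:intro}
 \Lambda_{k+1}\leq\Lambda_k-(1-q)\|QG^k\|_r,
 \qquad \Lambda_k:=\|G^k\|_r+q^{\alpha k}.
\end{equation}
Here $\|\cdot\|_r$ is a $C^r$ norm, $Q$ is the normal projector, and $q<1$ is
the desired convergence factor. This inequality keeps the iterates bounded,
and summing it shows that they converge in $C^r$.

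The individual tools are standard: norms adapted to a spectral radius
\cite[Section~5.6]{HJ}, dilation to make a nonlinear term small (see, e.g.,
\cite{CFL}), H\"older estimates for compositions \cite{LO}, and telescoping
with summable errors, as for quasi-Fej\'er sequences \cite{Combettes}. We
prove the forms that we need. The statements reproved here are due to Zheng
and Chen, and this note contributes two things.

\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{One inequality for all derivatives.}
We derive the full limiting-map theorem from \eqref{eq:intro} and its
pointwise analogue, using only calculus and linear algebra
(Theorem~\ref{thm:main}). The argument is the same for every $r\geq1$.
\item \emph{Polynomial invariance by commutation.}
We identify the limiting-map derivative of a polynomially accelerated
iteration without computing its coupling block (Theorem~\ref{thm:poly}).
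The Chebyshev result for AP follows (Corollary~\ref{cor:ap}).
\end{enumerate}

Section~\ref{sec:prelim} states the hypotheses, and Section~\ref{sec:limit}
contains the entire proof of the main theorem. Sections~\ref{sec:poly}
and~\ref{sec:ap} give the applications to polynomial acceleration and to AP.

\section{Geometric and analytic preliminaries}\label{sec:prelim}

Fix an integer $r\geq1$, an exponent $0<\alpha\leq1$, and a
finite-dimensional Euclidean space $\E$ with norm $\|\cdot\|$. A map is
$C^{r,\alpha}$ if it is $C^r$ and its $r$th derivative is locally
$\alpha$-H\"older. We write $T_x\M$ and $N_x\M$ for tangent and normal
spaces, $P_L$ for the orthogonal projector onto a subspace $L$, and $\spr$
for the spectral radius, taken to be $0$ on the zero space.

\subsection{Derivatives of compositions}

By the chain and product rules, $D^j(f\circ\phi)$ is a sum of terms
\begin{equation}\label{eq:chain}
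 (D^if\circ\phi)\,[D^{j_1}\phi,\ldots,D^{j_i}\phi],
 \qquad j_1,\ldots,j_i\geq1,\quad j_1+\cdots+j_i=j,
\end{equation}
with one term for each partition of its $j$ arguments. For $j=0,1,2$, these
sums are
\[
 f\circ\phi,\qquad (Df\circ\phi)[D\phi],\qquad
 (Df\circ\phi)[D^2\phi]+(D^2f\circ\phi)[D\phi,D\phi].
\]
In particular, sums and compositions of $C^{r,\alpha}$ maps are
$C^{r,\alpha}$.

\subsection{Fixed-point manifolds and normal stability}

\begin{assumption}[Manifold of fixed points]\label{ass:fixed}
The set $\M\subset\E$ is a $C^{r+1}$ embedded submanifold, $K\subset\M$ is
compact, and $U\supset K$ is open in $\E$. The map $F:U\to\E$ is
$C^{r,\alpha}$ and restricts to the identity on $\M\cap U$.
\end{assumption}

This includes the setting of \cite{ZC}, where $r\leq2$ and $\M$ is
$C^{r+1,\alpha}$. At $x\in\M\cap U$, the derivative of $F$ is the identity on
$T_x\M$. Relative to $\E=T_x\M\oplus N_x\M$, it therefore has the form
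\begin{equation}\label{eq:blocks}
 DF(x)=\begin{pmatrix}I&B_x\\0&A_x\end{pmatrix}.
\end{equation}
Whenever $I-A_x$ is invertible, put $C_x:=B_x(I-A_x)^{-1}$.

\begin{definition}[Normal stability]\label{def:stable}
We call $F$ \emph{normally stable} on $K$ if
$\rho_*:=\sup_{x\in K}\spr(A_x)<1$.
\end{definition}

This is the uniform normal spectral stability of \cite{ZC}. It imposes no
bound on $\|A_x\|$ or $\|B_x\|$.

\section{Convergence and smoothness of the limiting map}\label{sec:limit}

For $r\in\{1,2\}$, the following result contains \cite[Theorem~3.1]{ZC}.

\begin{theorem}[$C^r$ limiting map]\label{thm:main}
Let $F$ satisfy Assumption~\ref{ass:fixed} and be normally stable on $K$.
Then $K$ has an open neighborhood $V\subset U$ on which the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item All iterates $F^k$ are defined on $V$, and they converge pointwise to a
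map $\Psi_F:V\to\M$.
\item The map $\Psi_F$ is $C^r$. Each $x\in\M\cap V$ satisfies
$\Psi_F(x)=x$, $\spr(A_x)<1$, and
\begin{equation}\label{eq:derivative}
 D\Psi_F(x)=\lim_{k\to\infty}DF(x)^k
 =\begin{pmatrix}I&C_x\\0&0\end{pmatrix}.
\end{equation}
\item Given $q\in(\rho_*,1)$, there are a constant $\kappa>0$ and an open set
$V'$ with $K\subset V'\subset V$ such that
\begin{equation}\label{eq:rate}
 \|F^k(y)-\Psi_F(y)\|\leq\kappa q^k\dist(y,\M)
\end{equation}
for all $y\in V'$ and $k\geq0$.
\end{enumerate}
\end{theorem}

We work near one point of $K$ at a time. Three lemmas provide a chart in
which $F$ is nearly linear, the convergence of orbits in that chart, and the
convergence of the iterates in $C^r$. They share the following notation.

Fix $x\in K$ and numbers $\rho_*<a<q<1$. Write $P:=P_{T_x\M}$,
$Q:=P_{N_x\M}$, and $A:=A_x$. Since $\spr(A)<a$, the formula
\[
 |z|:=\|Pz\|+\sum_{k\geq0}a^{-k}\|A^kQz\|
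\]
defines a norm on $\E$, and
\begin{equation}\label{eq:norm}
 |z|=|Pz|+|Qz|,\qquad |AQz|\leq a|Qz|.
\end{equation}
Let $\B$ be its open unit ball, so that $P\B\subset\B$. We also write
$|\cdot|$ for the induced norms of multilinear maps. The $C^r$ maps
$\phi:\B\to\E$ for which
\[
 \|\phi\|_r:=\sum_{j=0}^r
 \Bigl(\sup_\B|PD^j\phi|+\sup_\B|QD^j\phi|\Bigr)
\]
is finite form a Banach space. Its norm inherits both properties in
\eqref{eq:norm}:
\begin{equation}\label{eq:norm-r}
 \|\phi\|_r=\|P\phi\|_r+\|Q\phi\|_r,\qquad
 \|AQ\phi\|_r\leq a\|Q\phi\|_r.
\end{equation}
Finally, call a $C^r$ map $f:\B\to\E$ \emph{$\eps$-small} if, with respect to
$|\cdot|$, each of $f,Df,\ldots,D^rf$ is bounded by $\eps$ and is
$\alpha$-H\"older with constant $\eps$.

\begin{lemma}[A nearly linear model]\label{lem:model}
For every $\eps>0$, there is a bi-Lipschitz $C^{r+1}$ diffeomorphism $\Theta$
from an open set containing $\B$ onto an open subset of $U$ with the
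following properties. First, $\Theta(0)=x$, and $\Theta(z)\in\M$ exactly when
$Qz=0$. Second, $G:=\Theta^{-1}\circ F\circ\Theta$ is defined on $\B$, where
\begin{equation}\label{eq:model}
 G=P+AQ+f,\qquad f\circ P=0,\qquad f\text{ is $\eps$-small}.
\end{equation}
\end{lemma}

\begin{proof}
Let $W:=\left(\begin{smallmatrix}I&-C_x\\0&I\end{smallmatrix}\right)$.
The identity $B_x-C_x=-C_xA$ gives $W^{-1}DF(x)W=P+AQ$.
Because $\M$ is embedded, there is a $C^{r+1}$ diffeomorphism $\Theta_0$ from
a neighborhood of $0\in\E$ onto a neighborhood of $x$ in $U$, with
$\Theta_0(0)=x$, under which $\M$ corresponds to a linear subspace.
Precomposing with a linear isomorphism, we arrange that $D\Theta_0(0)=W$.
The subspace is then $W^{-1}T_x\M=T_x\M$. Restrict $\Theta_0$ so that it is
bi-Lipschitz. Near $0$, the map
\[
 f_0:=\Theta_0^{-1}\circ F\circ\Theta_0-P-AQ
\]
is $C^{r,\alpha}$, vanishes on $T_x\M$, and has $Df_0(0)=0$.

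Set $\Theta(z):=\Theta_0(\delta z)$ with $\delta>0$ small. Then $G=P+AQ+f$ on
$\B$, where $f(z)=\delta^{-1}f_0(\delta z)$. Hence $f\circ P=0$ and
\[
 D^jf(z)=\delta^{j-1}D^jf_0(\delta z),\qquad 0\leq j\leq r.
\]
As $\delta\downarrow0$, these maps tend to zero uniformly on $\B$; for
$j\leq1$ this uses $f_0(0)=0$ and $Df_0(0)=0$. For $j<r$, their H\"older
constants then tend to zero by the mean value inequality. The H\"older
constant of $D^rf$ is $O(\delta^{r-1+\alpha})$. So $f$ is $\eps$-small once
$\delta$ is small enough.
\end{proof}

\begin{lemma}[Convergence of orbits]\label{lem:orbits}
Let $G$ satisfy \eqref{eq:model} with $\eps\leq q-a$. Then $G(\B)\subset\B$,
the iterates $G^k$ converge to a map $G^\infty:\B\to\B\cap T_x\M$, and
\begin{equation}\label{eq:orbits}
 |QG^k(z)|\leq q^k|Qz|,\qquad
 |G^k(z)-G^\infty(z)|\leq\frac{2q^k}{1-q}\,|Qz|
 \qquad(z\in\B,\ k\geq0).
\end{equation}
\end{lemma}

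\begin{proof}
The mean value inequality gives $|f(z)|=|f(z)-f(Pz)|\leq(q-a)|Qz|$.
Using \eqref{eq:norm} and $G-\Id=(A-I)Q+f$, we obtain
\[
 |G(z)|\leq|Pz|+q|Qz|\leq|z|,\qquad
 |QG(z)|\leq q|Qz|,\qquad
 |G(z)-z|\leq2|Qz|.
\]
Thus $\B$ is invariant, $|QG^k(z)|\leq q^k|Qz|$, and
$|G^{k+1}(z)-G^k(z)|\leq2q^k|Qz|$. Summing the last bound gives convergence
and \eqref{eq:orbits}. The limit satisfies $|G^\infty(z)|\leq|z|<1$ and
$QG^\infty(z)=0$.
\end{proof}

By \eqref{eq:norm-r}, we can repeat this argument with the map $G^k$ in place
of the point $z$. The only change is a summable error in the bound for $f$.

\begin{lemma}[Convergence in $C^r$]\label{lem:smooth}
There is $\eps\in(0,q-a]$ such that, for every $G$ satisfying
\eqref{eq:model}, the map $G^\infty$ is $C^r$ and $\|G^k-G^\infty\|_r\to0$.
\end{lemma}

\begin{proof}
Put $R:=\|\Id\|_r+1$. We claim that there is $c\geq1$, depending only on $r$
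and $R$, such that every $C^r$ map $\phi:\B\to\B$ with $\|\phi\|_r\leq R$
satisfies
\begin{equation}\label{eq:composition}
 \|f\circ\phi\|_r\leq c\eps\Bigl(\|Q\phi\|_r+\sup_\B|Q\phi|^\alpha\Bigr).
\end{equation}
To see this, take a term \eqref{eq:chain} with $j\leq r$, and replace $\phi$
by $P\phi=\phi-Q\phi$ in it, one occurrence at a time. The replacement inside
$D^if$ changes the term by at most $\eps R^i\sup_\B|Q\phi|^\alpha$. Each of
the other $i$ replacements changes it by at most $\eps R^{i-1}\|Q\phi\|_r$.
After all replacements, the terms add up to $D^j(f\circ P\circ\phi)=0$.
Adding these finitely many changes proves \eqref{eq:composition}.

Choose $\eps>0$ with $c\eps\leq\min\{q-a,\,1-q^\alpha\}$, so that
Lemma~\ref{lem:orbits} applies. Set
\[
 b_k:=\|QG^k\|_r,\qquad \Lambda_k:=\|G^k\|_r+q^{\alpha k}.
\]
Suppose that $\Lambda_k\leq R$, as is the case for $k=0$. Since
$\sup_\B|QG^k|\leq q^k$ by \eqref{eq:orbits}, the claim gives
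\begin{equation}\label{eq:remainder}
 \|f\circ G^k\|_r\leq(q-a)b_k+q^{\alpha k}-q^{\alpha(k+1)}.
\end{equation}
Now $G^{k+1}=(P+AQ)G^k+f\circ G^k$, and by \eqref{eq:norm-r} the first
summand has norm at most $\|G^k\|_r-(1-a)b_k$. Adding \eqref{eq:remainder}
yields
\begin{equation}\label{eq:descent}
 \Lambda_{k+1}\leq\Lambda_k-(1-q)b_k.
\end{equation}
In particular $\Lambda_{k+1}\leq R$, so \eqref{eq:remainder} and
\eqref{eq:descent} hold for all $k$ by induction.

Summing \eqref{eq:descent} gives $\sum_kb_k\leq R/(1-q)$. Hence the
increments
\[
 \|G^{k+1}-G^k\|_r=\|(A-I)QG^k+f\circ G^k\|_r\leq2b_k+q^{\alpha k}
\]
are summable. By completeness, $G^k$ converges in $\|\cdot\|_r$ to a $C^r$
map, which must be its pointwise limit $G^\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $x\in K$ and $q\in(\rho_*,1)$, take $\eps$ from Lemma~\ref{lem:smooth}
and then $\Theta$ from Lemma~\ref{lem:model}. On $\Theta(\B)$, the iterates
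$F^k=\Theta\circ G^k\circ\Theta^{-1}$ are defined and converge to
$\Psi_F=\Theta\circ G^\infty\circ\Theta^{-1}$. This map is $C^r$ and takes
values in $\M$. The chain rule also gives $D(F^k)\to D\Psi_F$ pointwise.

Choose $\tau>0$ so that $\Theta(\B)$ contains the Euclidean ball of radius
$2\tau$ about $x$, and let $\|y-x\|<\tau$. Then $\dist(y,\M)<\tau$, so
$\dist(y,\M)=\dist(y,\M\cap\Theta(\B))$. The Lipschitz map $Q\Theta^{-1}$
vanishes on $\M\cap\Theta(\B)$, so $|Q\Theta^{-1}(y)|$ is at most a constant
times $\dist(y,\M)$. Since $\Theta$ is Lipschitz, \eqref{eq:orbits} now gives
\eqref{eq:rate} on the ball $\|y-x\|<\tau$.

For each $q$, cover $K$ by finitely many such balls and call their union
$V_q$. The local limits agree on overlaps, being limits of the same sequence,
and \eqref{eq:rate} holds on $V_q$ with the largest of the local constants.
Fix any $q_0\in(\rho_*,1)$ and let $V:=V_{q_0}$. This proves (i) and the
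smoothness in (ii), and (iii) holds with $V':=V\cap V_q$.

Finally, let $x$ be any point of $\M\cap V$. Since $F(x)=x$, we have
$\Psi_F(x)=x$ and
\[
 D\Psi_F(x)=\lim_{k\to\infty}DF(x)^k
 =\lim_{k\to\infty}
 \begin{pmatrix}I&B_x\sum_{j<k}A_x^j\\0&A_x^k\end{pmatrix}.
\]
The range of $D\Psi_F(x)$ lies in $T_x\M$, because $\Psi_F$ takes values in
$\M$. Thus $A_x^k\to0$. It follows that $\spr(A_x)<1$ and
$\sum_jA_x^j=(I-A_x)^{-1}$, which proves \eqref{eq:derivative}.
\end{proof}

\begin{remark}[Steps that are no longer needed]
Three choices shorten the argument of \cite{ZC}. Adapting the norm at a
single point removes the uniform power bound over $K$, the passage to $F^N$,
and the return to $F$. Shearing by $W$ and adding the tangent and normal
norms makes a ball invariant, which removes the tubular neighborhood and the
specially shaped invariant domains. Using the same sum in $C^r$ lets the
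normal contraction absorb the tangential growth, so that the scalar
inequality \eqref{eq:descent} replaces both systems of derivative
recurrences.
\end{remark}

\section{Polynomial acceleration}\label{sec:poly}

Let $S$ be a map satisfying Assumption~\ref{ass:fixed}, not necessarily
normally stable. From now on, $A_x$ and $B_x$ denote the blocks
\eqref{eq:blocks} of $DS(x)$.

\begin{definition}[First-order realization \cite{ZC}]\label{def:realization}
Let $p$ be a real polynomial with $p(1)=1$. A \emph{first-order realization}
of $p$ for $S$ is a $C^{r,\alpha}$ map $H_p$ on a neighborhood of $K$ such
that $H_p(x)=x$ and $DH_p(x)=p(DS(x))$ for all $x\in\M$ near $K$.
\end{definition}

The chain rule gives two examples. If $p(\lambda)=\sum_j\gamma_j\lambda^j$,
the affine combination $\sum_j\gamma_jS^j$ is a realization. If
$p(\lambda)=\prod_j(1-\omega_j+\omega_j\lambda)$ with real $\omega_j$, so is
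the composition of the maps $(1-\omega_j)\Id+\omega_jS$ in any order. The
next statement is \cite[Theorem~4.4]{ZC}, for every $r\geq1$.

\begin{theorem}[Invariance under stable polynomial acceleration]
\label{thm:poly}
Let $H_p$ be a first-order realization of $p$ for $S$, and suppose that
$\rho_p:=\sup_{x\in K}\spr(p(A_x))<1$. Then Theorem~\ref{thm:main} applies to
$H_p$ with $\rho_*=\rho_p$. At each $x\in\M\cap V$, the operator $I-A_x$ is
invertible and
\[
 D\Psi_{H_p}(x)=\begin{pmatrix}I&B_x(I-A_x)^{-1}\\0&0\end{pmatrix},
\]
whatever the choice of $p$ and $H_p$.
\end{theorem}

\begin{proof}
Shrink the domain of $H_p$ so that the identities in
Definition~\ref{def:realization} hold at all of its points on $\M$. The
normal block of $p(DS(x))$ is $p(A_x)$, so Theorem~\ref{thm:main} applies.
For $x\in\M\cap V$, it gives $\spr(p(A_x))<1$. As $p(1)=1$, the number $1$ is
not an eigenvalue of $A_x$. By \eqref{eq:derivative},
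$D\Psi_{H_p}(x)=\left(\begin{smallmatrix}I&C\\0&0\end{smallmatrix}\right)$
for some $C$. This operator is a limit of polynomials in $DS(x)$, so it
commutes with $DS(x)$. Comparing the upper-right blocks of the two products
gives $B_x+CA_x=C$, that is, $C=B_x(I-A_x)^{-1}$.
\end{proof}

\section{Chebyshev acceleration of alternating projections}\label{sec:ap}

We use the standing hypotheses of \cite[Section~5.1]{ZC}. The sets $\M_1$,
$\M_2$, and $\M=\M_1\cap\M_2$ are $C^{r+1,\alpha}$ embedded submanifolds.
Near the compact set $K\subset\M$, we have $T_x\M=T_x\M_1\cap T_x\M_2$, and
the metric projections $P_{\M_i}$ are single-valued and $C^{r,\alpha}$.
Their derivatives at $x\in\M$ are $DP_{\M_i}(x)=P_{T_x\M_i}$
\cite[Lemma~4]{AM}. Put
\[
 S:=P_{\M_1}\circ P_{\M_2},\qquad
 E_i:=T_x\M_i\cap N_x\M,\qquad
 c_F(x):=\|P_{E_1}P_{E_2}\|,
\]
so that $c_F(x)$ is the Friedrichs cosine at $x$. Let $T_m$ be the Chebyshev
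polynomial of the first kind of degree $m$. We recover
\cite[Theorem~5.3]{ZC}.

\begin{corollary}[Chebyshev-accelerated AP]\label{cor:ap}
Suppose that $\rho:=\sup_{x\in K}c_F(x)^2\in(0,1)$. For $m\geq1$, let $H_m$
be a first-order realization for $S$ of
$p_m(\lambda):=T_m(2\lambda/\rho-1)/T_m(2/\rho-1)$. Then
\[
 q_m:=\sup_{x\in K}\spr(p_m(A_x))=\frac1{T_m(2/\rho-1)},
 \qquad
 q_m^{1/m}\leq\frac{\rho}{2-\rho}<\rho=\sup_{x\in K}\spr(A_x).
\]
Theorem~\ref{thm:main} applies to $H_m$ with $\rho_*=q_m$, and
$D\Psi_{H_m}(x)=P_{T_x\M}$ for $x\in\M$ near $K$.
\end{corollary}

\begin{proof}
Since $P_{T_x\M_i}=P_{T_x\M}+P_{E_i}$, we have
$DS(x)=P_{T_x\M}+P_{E_1}P_{E_2}$. Hence $B_x=0$, the function $c_F$ is
continuous, and $A_x$ has the same nonzero eigenvalues as $P_{E_1}P_{E_2}$.
These are also the nonzero eigenvalues of
$P_{E_1}P_{E_2}P_{E_1}=(P_{E_1}P_{E_2})(P_{E_1}P_{E_2})^*$, which is positive
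semidefinite with norm $c_F(x)^2$. So the spectra of the $A_x$, $x\in K$, lie
in $[0,\rho]$, and by compactness one of them contains $\rho$.

For $t:=2/\rho-1>1$, convexity of $s\mapsto s^m$ on $[0,\infty)$ gives
\[
 T_m(t)=\tfrac12\bigl(t+\sqrt{t^2-1}\bigr)^m
       +\tfrac12\bigl(t-\sqrt{t^2-1}\bigr)^m\geq t^m.
\]
Because $|T_m|\leq1=T_m(1)$ on $[-1,1]$, spectral mapping yields
$q_m=1/T_m(t)$, and so $q_m^{1/m}\leq1/t=\rho/(2-\rho)$. The remaining
assertions follow from Theorem~\ref{thm:poly}.
\end{proof}

\section{Conclusion}

Near a normally stable fixed-point manifold, convergence of the orbits and
smoothness of their limit follow from the same estimate, applied first to
points and then to maps. H\"older continuity enters the second application
by making the error $q^{\alpha k}$ summable. This proves the limiting-map
theorem of Zheng and Chen at every finite order of smoothness, together with
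its consequences for polynomial and Chebyshev acceleration.

\end{document}
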